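\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\divergence}{div}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\Sys}{\mathcal C}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}

\title{Closed measures on H\"older graphs and the sharp degree of the variations that characterize Euler-Lagrange invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed measure can be critical under all classical variations and still fail to be invariant under the Euler-Lagrange flow. R\'ios-Zertuche characterized invariance by means of a much larger class, the exact horizontal variations, and asked whether fewer would do.

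We order these variations by the degree $m$ of their generating function in the momentum, and we find the degree needed for measures carried by H\"older graphs. If the exponent satisfies $\alpha\geq 1/(m+2)$, endpoint included, criticality in degree $m$ is equivalent to invariance. For every $\alpha<1/(m+2)$ this fails: on flat tori of large dimension, the critical measures carried by such graphs are dense among all measures critical in degree $m$.

For pressureless gas dynamics, this makes Onsager's exponent the first term of a sequence of sharp exponents $\frac13,\frac14,\frac15,\dots$, indexed by the order up to which the velocity moments are conserved.
\end{abstract}

\tableofcontents

\section{Introduction}

Fix a smooth manifold $M$, the time interval $I=[0,1]$, and a smooth Lagrangian $L=L(x,v,t)$ on $TM\times I$. Unless called signed, our measures are positive, finite and compactly supported, and they give no mass to the times $0$ and $1$. Our test functions are smooth and vanish for $t$ near $0$ and $1$. A measure $\mu$ on $TM\times I$ is \emph{closed} if
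\[\int(\phi_t+v\cdot\phi_x)\,d\mu=0\]
for all test functions $\phi$ on $M\times I$. Closed measures generalize curves, and their action is $\int L\,d\mu$. We always assume that $L_{vv}$ is invertible near $\supp\mu$, so that the Euler-Lagrange vector field $\X$ is defined there. The measure is \emph{invariant} if
\begin{equation}\label{eq:invariant}
 \int \X f\,d\mu=0
\end{equation}
for all test functions $f$ on $TM\times I$.

A smooth curve solves the Euler-Lagrange equations as soon as it is critical for displacements along vector fields $\xi(x,t)$. The same is false for closed measures, by an example based on an idea of Abbondandolo \cite[\S3.6]{RZ}. R\'ios-Zertuche \cite[Theorem 34]{RZ} recovered invariance by making two changes. He restricted attention to measures with \emph{closed velocities}, which have a kind of second derivative. He also allowed the \emph{exact horizontal variations}, whose displacement field is $F=L_{vv}^{-1}f_v$ for an arbitrary function $f(x,v,t)$. The corresponding first variation of the action is the left-hand side of \eqref{eq:invariant}. He left open whether a smaller class of variations suffices.

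Minimizers of Tonelli Lagrangians suggest a different hypothesis. They are invariant by a theorem of Ma\~n\'e \cite{Mane} (see also \cite{Bangert,Bernard}), and they lie on Lipschitz graphs by a theorem of Mather \cite{Mather}. One may hope that regularity of the support replaces both the second derivative and most of the variations. We determine how much regularity is needed for a given class of variations.

\begin{defn}\label{def:critical}
 A measure $\mu$ is \emph{$m$-critical} if \eqref{eq:invariant} holds for all $f(x,v,t)=g(x,L_v(x,v,t),t)$, where $g(x,p,t)$ is a test function on $T^*M\times I$ that is a polynomial of degree at most $m$ on each fiber. In coordinates,
 \[\int (g_t+v\cdot g_x+L_x\cdot g_p)\,d\mu=0.\]
\end{defn}

Thus $0$-critical means closed, and $1$-critical means closed and critical for the classical variations, which correspond to $g=p\cdot\xi(x,t)$. In general the displacement $F=g_p$ has degree at most $m-1$ in the momentum. The first variation formula contains no second derivative, so we take its vanishing as the definition of criticality, whether or not $\mu$ has closed velocities.

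\begin{defn}
 A measure $\mu$ \emph{lies on an $\alpha$-H\"older graph} if there is a constant $K$ such that
 \[\dist((x,v),(x',v'))\leq K\dist(x,x')^\alpha\]
 whenever $(x,v,t)$ and $(x',v',t)$ belong to $\supp\mu$. The distances come from any Riemannian metrics.
\end{defn}

Only points at equal times are compared, and the projection of $\mu$ to $M\times I$ may be singular. The following theorem is proved in Section \ref{sec:rigid}.

\begin{thm}\label{thm:rigid}
 Let $m\geq1$ and $\alpha\geq 1/(m+2)$. A measure that lies on an $\alpha$-H\"older graph is invariant if, and only if, it is $m$-critical.
\end{thm}

In Section \ref{sec:flexible} we show that the exponent is optimal for every $m$. Below it, the graph condition places no restriction at all on weak limits.

\begin{thm}\label{thm:flexible}
 Let $m\geq 1$ and $0<\alpha<1/(m+2)$. There is $n_0=n_0(m,\alpha)$ such that the following holds for $M=\T^n=\R^n/\Z^n$, $n\geq n_0$, and $L=|v|^2/2$. Every $m$-critical measure is a weak limit of $m$-critical measures that lie on $\alpha$-H\"older graphs and are supported in a common compact set. In particular, some $m$-critical measures on $\alpha$-H\"older graphs are not invariant.
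\end{thm}

\begin{coro}
 Let $0<\alpha\leq1$. The least $m\geq 1$ such that $m$-criticality characterizes invariance on $\alpha$-H\"older graphs, for all $M$ and $L$, is
 \[\max\{1,\lceil 1/\alpha\rceil-2\}.\]
\end{coro}

These results can be read in terms of fluids. Let $L=|v|^2/2$, and let $\mu$ lie on the graph $v=u(x,t)$ over a measure $\rho$. Then $m$-criticality is the system
\begin{equation}\label{eq:moments}
 \partial_t(\rho\, u^{\otimes j})+\divergence(\rho\, u^{\otimes (j+1)})=0,\qquad 0\leq j\leq m,
\end{equation}
which for $m=1$ is the pressureless Euler system. Invariance means that the solution is renormalized in the sense of DiPerna and Lions \cite{DL}: every function of $u$ is transported, and the gas moves along straight lines. Theorem \ref{thm:rigid} says, for instance, that local conservation of $\rho$, $\rho u$ and $\rho\,u\otimes u$ forces free motion when $u\in C^{1/4}$.

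The exponent for $m=1$ is Onsager's. For incompressible flow, energy is conserved above $1/3$ by Constantin, E and Titi \cite{CET}, and need not be below it by Isett \cite{Isett}; see \cite{MaoQu} for compressible flow. The argument of \cite{CET} extends to general systems of conservation laws, with the same exponent for all of them \cite{BGSTW}, and to transported scalars \cite{AW}, for which nearly optimal examples are known \cite{CCS,BSW}. This theory covers \eqref{eq:moments} when both $\rho$ and $u$ have exponent greater than $1/3$. At the critical exponent, that method asks for an additional smallness condition at fine scales \cite{CCFS}; Theorem \ref{thm:rigid} needs none. We know of no earlier result, in either direction, on the exponents $1/(m+2)$ with $m\geq2$.

The proof of Theorem \ref{thm:rigid} has two steps. The first is a higher-order version of the estimate of \cite{CET}, with density-weighted (Favre) averages. It represents the failure of invariance by a tensor of order $m+1$, in the spirit of the defect of Duchon and Robert \cite{DR}. At the critical exponent this estimate only bounds the tensor. The second step shows that it vanishes, by testing with steep exponentials of the momentum.

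For Theorem \ref{thm:flexible} we work with finitely many streams that exchange mass while conserving moments up to order $m$. If exchanges are allowed only between velocities that differ by $\eps$, they must run at a rate of order $\eps^{-(m+1)}$. In the available time $\eps^{m+1}$, mass moving at speed $\eps$ covers the distance $\eps^{m+2}$. The streams can therefore be kept about that far apart, which explains the exponent. We separate them using generic translates of closed geodesics, an idea taken from the Mikado flows of Daneri and Sz\'ekelyhidi \cite{DS}, and we derive the correctors from potentials, as in \cite{DLS}.

\begin{rmk}
 Theorem \ref{thm:rigid} holds in every dimension, but our $n_0(m,\alpha)$ tends to infinity as $\alpha\to1/(m+2)$. We do not determine the best exponent in a fixed dimension. Example \ref{ex:eight} shows that on $\T^8$ no single degree works for all H\"older graphs.
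\end{rmk}

\section{Invariant measures on H\"older graphs}\label{sec:rigid}

\subsection{Setting}

Theorem \ref{thm:rigid} follows from a chain rule in which the Lagrangian plays no part. In this section $m\geq1$ and $\alpha=1/(m+2)$.

Let $\rho$ be a measure on $\R^d\times I$ with support $S$. Let $u\colon S\to\R^d$ and $\theta,\beta\colon S\to\R^N$ be bounded Borel functions, and assume that $u$ and $\theta$ are $\alpha$-H\"older in $x$, uniformly in $t$. For a test function $g(x,p,t)$ on $\R^d\times\R^N\times I$, put
\[\mathcal D(g)=\int (g_t+u\cdot g_x+\beta\cdot g_p)\big|_{p=\theta(x,t)}\,d\rho(x,t).\]

\begin{thm}\label{thm:chain}
 If $\mathcal D(g)=0$ whenever $g$ is a polynomial of degree at most $m$ in $p$, then $\mathcal D(g)=0$ for all $g$.
\end{thm}

We assume the hypothesis of Theorem \ref{thm:chain} until its proof is complete. Taking $g=g(t)$ shows that the time marginal of $\rho$ is a multiple of Lebesgue measure. So we may suppose that $\rho=\rho_t\,dt$, where $\rho_t$ is a probability measure on the time-$t$ slice of $S$.

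Fix a closed ball $U$ with $S\subset U\times I$. By mollification, the hypothesis remains true for polynomials whose coefficients belong to $W^{1,1}(I;C^1(U))$ and vanish near $t=0,1$. Functions of $t$ with an integrable derivative are identified with their absolutely continuous representatives. We write
\[D=\partial_t+u\cdot\nabla_x,\qquad \langle z\rangle=(1+|z|^2)^{1/2}.\]

\subsection{The defect of the chain rule}

\begin{lem}\label{lem:approx}
 For $0<\ell<1$ there is $\Theta_\ell\in W^{1,\infty}(I;C^1(U))$, with values in $\R^N$ and $|\Theta_\ell|\leq\sup|\theta|$, such that for every $s<\infty$
 \[\|\theta-\Theta_\ell\|_{L^s(\rho)}\leq C_s\ell^{\alpha},\qquad \|D\Theta_\ell\|_{L^s(\rho)}\leq C_s\ell^{2\alpha-1}.\]
\end{lem}
\begin{proof}
 Let $\eta$ be the probability density on $\R^d$ proportional to $e^{-\langle z/\ell\rangle}$, so that $|\nabla\eta|\leq\eta/\ell$. Define
 \[\bar\rho=\eta*\rho_t,\qquad\bar\theta=\frac{\eta*(\theta\rho_t)}{\bar\rho},\qquad\Theta_\ell=\eta*\bar\theta.\]
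 The hypothesis in degrees $0$ and $1$ gives the time derivatives of $\bar\rho$ and $\bar\rho\bar\theta$. By the quotient rule, for every constant vector $c$,
 \begin{multline}\label{eq:favre}
  (\partial_t+c\cdot\nabla)\bar\theta(y)=\frac1{\bar\rho(y)}\int\Big[\big((c-u(x'))\cdot\nabla\eta(y-x')\big)\big(\theta(x')-\bar\theta(y)\big)\\
  +\eta(y-x')\beta(x')\Big]d\rho_t(x').
 \end{multline}
 In particular $\partial_t\bar\theta$ is bounded, so $\Theta_\ell$ has the stated regularity.

 Fix $t$. Let $X$ be a random point with law $\rho_t$, and let $Y-X$ be independent of $X$ with density $\eta$. Choose $X',X''$ so that $X,X',X''$ are independent and identically distributed conditionally on $Y$. The three differences $Y-X$, $Y-X'$, $Y-X''$ all have density $\eta$. Hence the mutual distances of $X,X',X''$ are $O(\ell)$ in every $L^s$, uniformly in $t$. We have
 \[\theta(X)-\Theta_\ell(X)=\mathbb E[\theta(X)-\theta(X')\mid X],\]
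 and \eqref{eq:favre} with $c=u(X)$ gives
 \[|D\Theta_\ell(X)|\leq\ell^{-1}\,\mathbb E\big[\,|u(X)-u(X')|\,|\theta(X')-\theta(X'')|\;\big|\;X\big]+\sup|\beta|.\]
 Both estimates follow from Jensen's inequality and the H\"older continuity of $u$ and $\theta$, since $2\alpha-1<0$.
\end{proof}

\begin{lem}\label{lem:defect}
 There is a field $A\in L^2(\rho)$ of symmetric tensors of order $m+1$ such that, for all test functions $g$,
 \[\mathcal D(g)=\int A\cdot\partial_p^{m+1}g(x,\theta,t)\,d\rho.\]
\end{lem}
\begin{proof}
 Write $\Theta=\Theta_\ell$, and apply the hypothesis to the Taylor polynomial
 \[G(x,p,t)=\sum_{j=0}^m\frac1{j!}\partial_p^jg(x,\Theta,t)\cdot(p-\Theta)^{\otimes j}.\]
 The terms in which a derivative falls on $\Theta$ telescope, and we obtain
 \[\int\Big[\sum_{j=0}^m\frac1{j!}(\partial_p^jg_t+u\cdot\partial_p^jg_x)\cdot(\theta-\Theta)^{\otimes j}+\beta\cdot G_p(x,\theta,t)\Big]d\rho=\int A_\ell\cdot\partial_p^{m+1}g\,d\rho.\]
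 Here the derivatives of $g$ are evaluated at $(x,\Theta,t)$, and $A_\ell$ is the symmetrization of $-\frac1{m!}(\theta-\Theta)^{\otimes m}\otimes D\Theta$.

 By Lemma \ref{lem:approx}, the left-hand side tends to $\mathcal D(g)$ as $\ell\to0$, and
 \[\|A_\ell\|_{L^2(\rho)}\leq C\ell^{m\alpha+2\alpha-1}=C.\]
 Let $A$ be a weak limit of $A_\ell$ along a sequence $\ell\to0$. Since $\partial_p^{m+1}g(x,\Theta,t)$ converges strongly in $L^2(\rho)$, the lemma follows.
\end{proof}

\subsection{Vanishing of the defect}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
 Take $\xi\in\R^N$ so small that $\vartheta=\xi\cdot\theta$ has H\"older constant at most $1/2$, and put $a=A\cdot\xi^{\otimes(m+1)}$. By polarization, it suffices to show that $a=0$ for each such $\xi$. Lemma \ref{lem:defect}, applied to $g=\phi(x,t)e^{\kappa\xi\cdot p}$, gives
 \begin{equation}\label{eq:exp}
  \int\big(D\phi+(\kappa\,\xi\cdot\beta-\kappa^{m+1}a)\phi\big)e^{\kappa\vartheta}\,d\rho=0.
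 \end{equation}
 Let $\Lambda\geq1$, $0<r<1$ and $\kappa=\Lambda r^{-\alpha}$. The constants below do not depend on $\Lambda$ or $r$. With the abbreviation $z=(x-y)/r$, define
 \[Z(y,t)=\int e^{\kappa\vartheta(x,t)-\Lambda\langle z\rangle}d\rho_t(x),\qquad P_{y,t}(dx)=\frac{e^{\kappa\vartheta(x,t)-\Lambda\langle z\rangle}}{Z(y,t)}\rho_t(dx),\]
 and let $P\phi(y,t)=\int\phi(x,t)P_{y,t}(dx)$.

 The function $Z$ is bounded away from zero on $U\times I$. Equation \eqref{eq:exp} shows that $\log Z\in W^{1,1}(I;C^1(U))$ and that, for $\rho$-almost every $(y,t)$,
 \[D\log Z=\int\Big[-\frac\Lambda r\frac z{\langle z\rangle}\cdot\big(u(x,t)-u(y,t)\big)+\kappa\,\xi\cdot\beta-\kappa^{m+1}a\Big]P_{y,t}(dx).\]
 Since $|z|^\alpha\leq\langle z\rangle$ and $\kappa\leq\Lambda r^{\alpha-1}$, it follows that
 \begin{equation}\label{eq:logZ}
  |D\log Z+\kappa^{m+1}Pa|\leq C\Lambda r^{\alpha-1}\int\langle z\rangle P_{y,t}(dx).
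 \end{equation}

 To estimate the kernel, partition $\R^d$ into congruent cubes of diameter $r$. On $S$ we have $\kappa|\vartheta(x,t)-\vartheta(y,t)|\leq\Lambda\langle z\rangle/2$, and $\langle z\rangle\leq 2$ when $x$ and $y$ are in the same cube. So if $(y,t)\in S$ and $y$ lies in a cube $Q$ with $\rho_t(Q)>0$, then
 \begin{equation}\label{eq:kernel}
  e^{-3\Lambda}\rho_t(Q)\leq e^{-\kappa\vartheta(y,t)}Z(y,t)\leq1,\qquad P_{y,t}(dx)\leq\frac{e^{3\Lambda-\Lambda\langle z\rangle/2}}{\rho_t(Q)}\rho_t(dx).
 \end{equation}
 Integrate the second bound in $y$ over $Q$ with respect to $\rho_t$. This cancels the denominator, and the exponential decay lets us sum over the cubes. Noting that $3\Lambda-\Lambda\langle z\rangle/2\leq-\langle z\rangle/8$ when $\langle z\rangle\geq8$, we get
 \begin{equation}\label{eq:Pbounds}
  \|P\phi\|_{L^1(\rho)}\leq Ce^{3\Lambda}\|\phi\|_{L^1(\rho)},\qquad\iint\langle z\rangle P_{y,t}(dx)\,d\rho(y,t)\leq C.
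 \end{equation}
 The second inequality gives $P\phi\to\phi$ in $L^1(\rho)$ as $r\to0$ for Lipschitz $\phi$. By the first inequality and density, $Pa\to a$ in $L^1(\rho)$ as $r\to0$ with $\Lambda$ fixed.

 At most $Cr^{-d}$ cubes meet $U$, so $-\sum_Q\rho_t(Q)\log\rho_t(Q)\leq\log(Cr^{-d})\leq C\kappa$. The first bound in \eqref{eq:kernel} therefore gives $\|\log Z\|_{L^1(\rho)}\leq C\kappa$.

 Now let $\zeta(y,t)$ be a test function. The hypothesis in degree $0$ says that $\int D(\zeta\log Z)\,d\rho=0$. Together with \eqref{eq:logZ} and \eqref{eq:Pbounds}, this yields
 \[\kappa^{m+1}\Big|\int\zeta\,Pa\,d\rho\Big|\leq C_\zeta\Lambda r^{\alpha-1}.\]
 Because $\alpha=1/(m+2)$, we have $\kappa^{m+1}=\Lambda^{m+1}r^{\alpha-1}$. Letting $r\to0$ gives $|\int\zeta a\,d\rho|\leq C_\zeta\Lambda^{-m}$, and letting $\Lambda\to\infty$ gives $a=0$.
\end{proof}

\subsection{Characterization}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
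 Invariant measures are $m$-critical by definition. Conversely, let $\mu$ be $m$-critical. Its support is compact, so we may assume $\alpha=1/(m+2)$. Embed $M$ in $\R^d$, and choose smooth vector fields $\xi_1,\dots,\xi_N$ that span every tangent space of $M$. Set
 \[u=v,\qquad\theta_j=L_v\cdot\xi_j,\qquad\beta_j=\X\theta_j.\]
 Since $\supp\mu$ is a graph, these can be viewed as functions on the support of the projection $\rho$ of $\mu$ to $\R^d\times I$, and $u,\theta$ are $\alpha$-H\"older in $x$.

 Let $\Phi(x,v,t)=(x,\theta(x,v,t),t)$. Then $\mathcal D(g)=\int\X(g\circ\Phi)\,d\mu$. This vanishes for polynomials of degree at most $m$ by criticality, and hence for all $g$ by Theorem \ref{thm:chain}. The map $\Phi$ is an immersion near $\supp\mu$ because $L_{vv}$ is invertible, and it is injective on that compact set. So it embeds a neighborhood of $\supp\mu$, and every test function $f$ agrees with some $g\circ\Phi$ near $\supp\mu$. Thus \eqref{eq:invariant} holds.
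\end{proof}

\section{Insufficiency below the critical exponent}\label{sec:flexible}

\subsection{Setting}

In this section $M=\T^n$ and $\X=\partial_t+v\cdot\nabla_x$. For finitely many bounded functions $f_v$ on $\T^n\times I$, we write $f=\sum_vf_v\delta_v$ for the possibly signed measure $\sum_vf_v(x,t)\,dx\,\delta_v\,dt$. Then $\X f=\sum_v(\partial_tf_v+v\cdot\nabla_xf_v)\delta_v$, in the sense of distributions on $0<t<1$. Supports of functions are essential supports.

An \emph{exchange} is a signed measure on the velocity space of the form
\[\sigma(v,w)=\sum_{j=0}^{m+1}(-1)^{m+1-j}\binom{m+1}j\delta_{v+jw},\qquad w\neq0.\]
Up to a factor, it is the only signed measure on these $m+2$ points that annihilates all polynomials of degree at most $m$. Let
\[\Sigma=\{z\in\Z^n:z_i\geq0,\ z_1+\dots+z_n\leq m+1\},\qquad W=\Sigma\setminus\{0\}.\]
The set $W$ contains the coordinate vectors $\e_i$, and each of its elements has at most $m+1$ nonzero entries.

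\begin{defn}
 A \emph{system of mesh $\eps$}, where $1/\eps$ is a positive integer, is a finite set $\Sys$ together with the following data for each $c\in\Sys$:
 \begin{itemize}
  \item an exchange $\sigma_c=\sigma(v_c,\eps w_c)$ with $v_c\in\eps\Z^n$ and $w_c\in W$, whose support we denote by $V_c$;
  \item a bounded function $E_c(x,t)$, called the \emph{rate};
  \item a positive (possibly zero) measure $f_c=\sum_{v\in V_c}f_{c,v}\delta_v$ with bounded densities.
 \end{itemize}
 The \emph{measure of the system}, $f=\sum_cf_c$, is required to satisfy
 \begin{equation}\label{eq:system}
  \X f=\sum_{c\in\Sys}E_c\,\sigma_c.
 \end{equation}
\end{defn}

The measure of a system is $m$-critical by \eqref{eq:system}.

\begin{lem}\label{lem:discrete}
 Every $m$-critical measure is a weak limit of measures of systems, supported in a common compact set.
\end{lem}
\begin{proof}
 The dilations $(x,v,t)\mapsto(x,v/a,\frac12+a(t-\frac12))$ and the maps
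 \[(x,v,t)\mapsto(x+y+tw,\,v+w,\,t+s)\]
 preserve $m$-criticality, on the corresponding time intervals. Apply a dilation with $a$ slightly larger than $1$, average over small $(y,w,s)$ with a smooth weight, and restrict to $I$. This reduces us to a measure with a smooth density $F(x,v,t)$, compactly supported in $v$.

 Consider the Riemann sum $\sum_{v\in\eps\Z^n}\eps^nF(x,v,t)\delta_v$. Its velocity moments of degree at most $m+1$ differ from those of $F$ by smooth functions of $(x,t)$ that tend to zero uniformly as $\eps\to0$. Interpolation by polynomials of degree at most $m+1$ is uniquely solvable on $\Sigma$. So we can cancel these differences by adding smooth, uniformly small, signed densities at the points of $\Sigma\subset\eps\Z^n$. The result is $m$-critical, since this condition involves only those moments. Adding small constants at the same points restores positivity and keeps $m$-criticality.

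 Call this measure $f$. For each $(x,t)$, the signed measure $\X f$ is carried by a fixed finite subset of $\eps\Z^n$ and annihilates the polynomials of degree at most $m$. Applying Lemma \ref{lem:differences} to a basis of the space of such signed measures gives \eqref{eq:system} with bounded rates. Finally, add exchanges with zero rate until every velocity of $f$ belongs to some $V_c$, and distribute $f$ among the $f_c$.
\end{proof}

\subsection{Correctors}

The next lemma cancels a rapidly oscillating source in one stream, using little mass and one new exchange. Let $B_\ell$ be the convolution of $m+1$ copies of $\ell^{-1}1_{[0,\ell]}$, and let $*_i$ denote convolution in the variable $x_i$.

\begin{lem}\label{lem:corrector}
 Let $\ell=\tau\eps$ with $\tau,\eps>0$ and $1/\ell$ an integer. Let $G$ be a bounded function on $\T^n\times I$, and let $\varphi$ be a bounded $\ell$-periodic function on $\R$ with mean zero. Given $v\in\R^n$ and an index $i$, put
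 \[S=\varphi(x_i-tv_i)\,(B_\ell*_iG),\qquad A=\|\varphi\|_\infty\|G\|_\infty.\]
 Then there are a signed measure $g=\sum_{j=0}^{m+1}g_j\delta_{v+j\eps\e_i}$ and a function $E$ such that
 \[\X g=-S\delta_v+E\,\sigma(v,\eps\e_i),\qquad|g_j|\leq C_m\tau A,\qquad|E|\leq C_mA.\]
 The supports of $g_j$ and $E$ are contained in
 \[\supp G+\{(r\e_i+sv,\,s):0\leq r\leq(m+1)\ell,\ 0\leq s\leq\tau\}.\]
\end{lem}
\begin{proof}
 Replacing $x$ by $x-tv$, we may assume $v=0$. Write $y=x_i$, and extend $G$ by zero to all $t\in\R$. With the kernel $K$ of Lemma \ref{lem:spline}, let $\Psi=\int K(y,y')G(y')\,dy'$, the other variables being parameters. Then
 \[\partial_y^{m+1}\Psi=S,\qquad|\partial_y^j\Psi|\leq C\ell^{m+1-j}A\quad(0\leq j\leq m+1).\]
 Let $\chi$ be a fixed smooth probability density supported in $(0,1)$, rescaled to $(0,\tau)$. Put $\tilde\chi(t)=1_{t>0}\int_t^\infty\chi$ and $\Phi=\chi*_t\Psi$. Then
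 \[\partial_t(\tilde\chi*_tS)=S-\partial_y^{m+1}\Phi.\]

 Identify the velocities $\xi\e_i$ with the numbers $\xi$. For $1\leq j\leq m+1$, let $\nu_j$ be the signed measure on $\{0,\eps,\dots,(m+1)\eps\}$ whose $j$-th moment is $1$ and whose other moments of order at most $m+1$ vanish. Its total variation is at most $C\eps^{-j}$. Define
 \[g=-(\tilde\chi*_tS)\,\delta_0-\sum_{j=1}^{m+1}M_j\nu_j,\qquad M_j=(-\partial_t)^{j-1}\partial_y^{m+1-j}\Phi.\]
 The total mass of $\X g$ in the velocity variable is $-(S-\partial_y^{m+1}\Phi)-\partial_yM_1=-S$. For $1\leq j\leq m$, its $j$-th moment is $-\partial_tM_j-\partial_yM_{j+1}=0$. Hence $\X g+S\delta_0$ is a multiple $E$ of the exchange $\sigma(0,\eps\e_i)$.

 Since $\ell=\tau\eps$, we have
 \[|M_j|\leq C\tau\eps^jA,\qquad|\partial_tM_j|+\eps|\partial_yM_j|\leq C\eps^jA.\]
 These give the bounds on $g_j$ and $E$. The statement about supports follows from the supports of $K$, $\chi$ and $\tilde\chi$.
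\end{proof}

\subsection{The construction}

\subsubsection{Scales}

Fix $b>1$ with $(m+2)\alpha b^3<1$ and an integer $q$ with $b^q\geq m+5$. We take
\[n\geq n_0=(2m+8)q.\]
Choose disjoint sets $J_0,\dots,J_{q-1}\subset\{1,\dots,n\}$ of $2m+8$ indices each, and extend them periodically by $J_{k+q}=J_k$.

Fix a system $\Sys_0$ of mesh $\eps_0$, with measure $f^0$. For a large parameter $\lambda$, define
\begin{gather*}
 \lambda_k=\lceil\lambda^{b^k}\rceil,\qquad\eps_{k+1}=\eps_k/\lambda_k,\qquad\tau_k=\eps_{k+1}^{m+1},\qquad\ell_k=\eps_{k+1}^{m+2},\\
 H_k=\lambda_k^{1+1/b},\qquad h_k=\ell_k/(2H_k).
\end{gather*}
From now on, constants $C$ may depend on $m,n,b$ and $\Sys_0$, but not on $k$ or $\lambda$. For large $\lambda$ we have
\begin{gather}
 \lambda_{k-1}^2/H_k\leq4\lambda_k^{1/b-1}\quad(k\geq1),\qquad H_k/\lambda_k^{m+1}\leq\lambda_k^{1/b-1},\label{eq:scale1}\\
 \eps_{k+q+1}\leq C\lambda^{-1}h_k,\label{eq:scale2}\\
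 \sup_{k\geq1}\eps_{k-1}/h_k^\alpha<\infty.\label{eq:scale3}
\end{gather}
The bounds \eqref{eq:scale1} follow from $\lambda_{k-1}\leq2\lambda_k^{1/b}$ and $m\geq1$. For \eqref{eq:scale2}, note that $h_k\geq\eps_{k+1}^{m+4}/2$ and
\[\eps_{k+q+1}\leq\prod_{j=0}^k\lambda_{j+q}^{-1}\leq\prod_{j=0}^k(2/\lambda_j)^{m+5}\leq\frac{2^{m+5}}\lambda\Big(\frac{\eps_{k+1}}{\eps_0}\Big)^{m+4}.\]
For \eqref{eq:scale3}, note that $h_k\geq\eps_{k+2}^{m+2}$ and that $\log\eps_{k+2}/\log\eps_{k-1}\to b^3$.

We will build systems $\Sys_k$ of mesh $\eps_k$, with measures $f^k=\sum_vf^k_v\delta_v$. Their velocity sets $V_k=\bigcup_{c\in\Sys_k}V_c$ will satisfy, for $k\geq1$,
\begin{equation}\label{eq:skeleton}
 V_k\subset\{v+j\eps_kw:v\in\eps_{k-1}\Z^n,\ w\in W,\ 0\leq j\leq(m+1)\lambda_{k-1}\}.
\end{equation}

\subsubsection{Marks}

Suppose $\Sys_k$ has been built. We will record the velocity of each stream in each of the position coordinates $x_i$, $i\in J_k$. The record is redundant, so it remains readable while one of its copies is being rewritten. Put $C_0=(m+2)^2$.

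\begin{lem}\label{lem:labels}
 For large $\lambda$, independently of $k$, there is a map $a^k\colon V_k\to(\R/\ell_k\Z)^{J_k}$ with the following property. Let $u\neq u'$ be in $V_k$, and if $k\geq1$ assume that $|u-u'|\leq4C_0\eps_{k-1}$. Then for each $t\in\R$ at most one index $i\in J_k$ satisfies
 \[\dist\big(a^k_i(u)-a^k_i(u')+t(u_i-u_i'),\ \ell_k\Z\big)\leq5h_k.\]
\end{lem}
\begin{proof}
 Choose the values $a^k(u)$ one at a time. Fix a point $u'$ that has already been treated, and two indices $i\neq i'$. As $t$ varies, $t(u_i-u_i',u_{i'}-u'_{i'})$ describes a point or a closed geodesic of $(\R/\ell_k\Z)^2$, of length at most $\ell_k|u-u'|/\eps_k$. So the proportion of values of $a^k(u)$ forbidden by $u',i,i'$ is at most $C|u-u'|/(\eps_kH_k)$.

 For $k\geq1$ this is at most $C\lambda_{k-1}/H_k$, and by \eqref{eq:skeleton} there are at most $C\lambda_{k-1}$ points $u'$ to consider. The total forbidden proportion is less than $1$ by \eqref{eq:scale1}. For $k=0$ it is at most $C/H_0<1$.
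\end{proof}

A \emph{mark of level $k$} is a triple $\omega=(k,i,u)$ with $i\in J_k$ and $u\in V_k$. We associate to it the functions
\[d_\omega(x,t)=\dist\big(x_i-tu_i-a_i^k(u),\ \ell_k\Z\big),\qquad\psi_\omega=H_k1_{\{d_\omega\leq h_k\}}.\]
The function $\psi_\omega$ is $\ell_k$-periodic in $x_i$ with mean $1$. It is constant along every straight trajectory whose velocity has $i$-th component $u_i$.

Each $c\in\Sys_k$ will carry a set $\mathcal M_c$ of marks of levels less than $k$, with at most one mark for each level and index. For $k=0$ this set is empty.

\subsubsection{The inductive step}

Let $B$ denote convolution with $B_{\ell_k}$ in all the variables $x_i$, $i\in J_k$. For $v\in V_k$ and $c\in\Sys_k$, put
\[\psi_v=\prod_{i\in J_k}\psi_{(k,i,v)},\qquad\psi_c=\prod_{i\in J_k}\psi_{c,i},\qquad
 \psi_{c,i}=\begin{cases}\psi_{(k,i,v_c)}&\text{if }(w_c)_i=0,\\1&\text{otherwise.}\end{cases}\]
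We first separate the streams by passing to
\begin{equation}\label{eq:ftilde}
 \tilde f^k=\sum_{v\in V_k}\psi_v\,(Bf_v^k)\,\delta_v.
\end{equation}
By Lemma \ref{lem:spline}, each factor $\psi_\omega$ has integral $1$ against every translate of $B_{\ell_k}$. So $\tilde f^k$ is obtained from $f^k$ by moving mass a distance at most $C\ell_k$ in $x$.

For $v\in V_c$ we have the telescoping sum $\psi_v-\psi_c=\sum_{i\in J_k}\varphi_{c,v,i}\,\pi_{c,v,i}$, where
\[\varphi_{c,v,i}=\psi_{(k,i,v)}-\psi_{c,i},\qquad\pi_{c,v,i}=\prod_{i'\in J_k,\,i'<i}\psi_{c,i'}\prod_{i'\in J_k,\,i'>i}\psi_{(k,i',v)}.\]
Here $\varphi_{c,v,i}$ is an $\ell_k$-periodic function of $x_i-tv_i$ with mean zero, bounded by $H_k$, and $\pi_{c,v,i}$ does not depend on $x_i$. The operator $\partial_t+v\cdot\nabla_x$ commutes with $B$, and also with multiplication by $\psi_v$, which is a function of $x-tv$. Hence
\begin{equation}\label{eq:errors}
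 \X\tilde f^k=\sum_c\psi_c(BE_c)\,\sigma_c+\sum_c\sum_{v\in V_c}\sum_{i\in J_k}S_{c,v,i}\,\delta_v,
\end{equation}
where $S_{c,v,i}=\sigma_c(\{v\})\,\varphi_{c,v,i}\,\pi_{c,v,i}\,BE_c$.

The system $\Sys_{k+1}$ consists of the following \emph{children} of the elements $c\in\Sys_k$. Each child inherits the marks of its parent and receives some new marks of level $k$.

\emph{Children of the first kind.} Expand $(1+T+\dots+T^{\lambda_k-1})^{m+1}=\sum_j\gamma_jT^j$, so that $\gamma_j\geq0$ and $\sum_j\gamma_j=\lambda_k^{m+1}$. Multiplying by $(T-1)^{m+1}$ shows that
\begin{equation}\label{eq:refine}
 \sigma_c=\sum_{j=0}^{(m+1)(\lambda_k-1)}\gamma_j\,\sigma(v_c+j\eps_{k+1}w_c,\ \eps_{k+1}w_c).
\end{equation}
For each $j$, we create a child with the $j$-th exchange in this sum, rate $\gamma_j\psi_cBE_c$, and zero measure. Its new marks are those that occur in the product $\psi_c$.

\emph{Children of the second kind.} Let $v\in V_c$ and $i\in J_k$. Apply Lemma \ref{lem:corrector} to $S_{c,v,i}$, with $(\ell,\tau,\eps)=(\ell_k,\tau_k,\eps_{k+1})$ and
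\[G=\sigma_c(\{v\})\,\pi_{c,v,i}\,B'E_c,\]
where $B'$ is $B$ with the convolution in $x_i$ omitted. This gives $g=\sum_jg_j\delta_{v^j}$, where $v^j=v+j\eps_{k+1}\e_i$, and a function $E$. To make $g$ positive, we add the invariant measure
\[\bar g=\sum_j\|g_j\|_\infty\,1_{U_j}(x-tv^j)\,\delta_{v^j},\qquad U_j=\{x-tv^j:(x,t)\in\supp g_j\}.\]
Then $\X\bar g=0$ and $0\leq g+\bar g\leq2\bar g$. We create a child with exchange $\sigma(v,\eps_{k+1}\e_i)$, rate $E$, and measure $g+\bar g$. If $i=\min J_k$, we add $\psi_v(Bf_{c,v})\delta_v$ to its measure. Its new marks are those that occur in the product $\pi_{c,v,i}$.

The measures of all the children add up to
\begin{equation}\label{eq:next}
 f^{k+1}=\tilde f^k+\sum(g+\bar g),
\end{equation}
the sum being over the children of the second kind. By \eqref{eq:errors}, \eqref{eq:refine} and Lemma \ref{lem:corrector}, $\Sys_{k+1}$ is a system of mesh $\eps_{k+1}$, and it satisfies \eqref{eq:skeleton}. This completes the step.

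The velocities of a child of $c\in\Sys_k$ lie within $(m+1)\eps_{k+1}$ of the convex hull of $V_c$. Consequently,
\begin{equation}\label{eq:drift}
 \dist(v,\operatorname{conv}V_c)\leq2(m+1)\eps_{k+1}\quad\text{for each velocity $v$ of a descendant of $c$.}
\end{equation}

\subsection{Estimates}

\begin{lem}\label{lem:marks}
 For large $\lambda$, the following holds for every $c$ and every $\omega=(j,i,u)\in\mathcal M_c$: we have $d_\omega\leq2h_j$ on the supports of $E_c$ and $f_c$. If $c$ is of the second kind, the same holds on the support of its measure $\bar g$.
\end{lem}
\begin{proof}
 Consider the element of $\Sys_{j+1}$ that first received $\omega$. All its velocities have $i$-th component $u_i$. Its rate and measure are built from functions containing the factor $\psi_\omega$, whose supports are then spread only along trajectories with these velocities and along a coordinate direction other than $\e_i$. So $d_\omega\leq h_j$ on all the supports in question for this element.

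 At the steps $l=j+1,\dots,j+q-1$ we have $i\notin J_l$. Therefore the descendants up to $\Sys_{j+q}$ keep both properties. By \eqref{eq:drift}, every velocity $v$ of a later descendant satisfies
 \[|v_i-u_i|\leq\Delta,\qquad\Delta=2(m+1)\eps_{j+q+1}.\]
 At a step $l\geq j+q$, the convolutions and Lemma \ref{lem:corrector} raise the bound on $d_\omega$ by at most $(m+1)\ell_l+\tau_l\Delta$. Passing from $g$ to $\bar g$ raises it by at most $\Delta$. This last loss occurs only once for each piece of mass, because the rates do not depend on $\bar g$, and mass that is already present is afterwards only convolved and multiplied by the functions $\psi_v$. The total increase is at most
 \[\Delta+\sum_{l\geq j+q}\big((m+1)\ell_l+\tau_l\Delta\big)\leq C\eps_{j+q+1},\]
 which is at most $h_j$ by \eqref{eq:scale2}.
\end{proof}

\begin{lem}\label{lem:mass}
 For large $\lambda$, the sum $\sum(g+\bar g)$ in \eqref{eq:next} has mass at most $C^{k+1}\lambda_k^{1/b-1}$.
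\end{lem}
\begin{proof}
 Put $H(c)=\prod_{(j,i,u)\in\mathcal M_c}H_j$ and $R_c=\|E_c\|_\infty/H(c)$. Let $c'$ be a child of $c\in\Sys_k$. If it is the $j$-th child of the first kind, then $R_{c'}\leq\gamma_jR_c$. If it is of the second kind, Lemma \ref{lem:corrector} gives
 \begin{equation}\label{eq:gbound}
  R_{c'}\leq CH_kR_c,\qquad\|g_j\|_\infty\leq C\tau_kH_kR_c\,H(c').
 \end{equation}
 There are $(m+2)(2m+8)$ children of the second kind. So the numbers $R_{c'}$ add up to at most $(\lambda_k^{m+1}+CH_k)R_c\leq2\lambda_k^{m+1}R_c$, by \eqref{eq:scale1}. By induction,
 \begin{equation}\label{eq:Rsum}
  \sum_{c\in\Sys_k}R_c\leq C2^k\eps_k^{-(m+1)}.
 \end{equation}

 Next we estimate the Lebesgue measure of
 \[\Omega_{c'}=\{x\in\T^n:d_\omega(x,0)\leq2h_j\text{ for all }\omega=(j,i,u)\in\mathcal M_{c'}\}.\]
 This set is a product over the coordinates. A mark of level $j$ confines its coordinate to intervals of length $4h_j$ repeated with period $\ell_j$. If the next mark on the same coordinate has level $j'$, then $j'\geq j+q$, and so $\ell_{j'}\leq h_j$ by \eqref{eq:scale2}. Each interval of level $j$ thus meets at most $8h_j/\ell_{j'}$ intervals of level $j'$. Counting intervals, we find
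 \[|\Omega_{c'}|\leq\prod_{(j,i,u)\in\mathcal M_{c'}}\frac{8h_j}{\ell_j}\leq\frac{4^{n(k+1)}}{H(c')}.\]

 By Lemma \ref{lem:marks}, the sets $U_j$ that define the measure $\bar g$ of $c'$ lie in $\Omega_{c'}$. By \eqref{eq:gbound}, the mass of $\bar g$ is therefore at most $C^{k+1}\tau_kH_kR_c$. Summing and using \eqref{eq:Rsum} gives the bound $C^{k+1}H_k/\lambda_k^{m+1}$, and \eqref{eq:scale1} finishes the proof.
\end{proof}

\subsection{Density}

\begin{proof}[Proof of Theorem \ref{thm:flexible}]
 By Lemma \ref{lem:discrete}, it is enough to approximate $f^0$. By \eqref{eq:drift}, the velocities of all the $f^k$ stay within distance $1$ of the convex hull of $V_0$.

 In passing from $f^k$ to $f^{k+1}$, we move mass by at most $C\ell_k$ and add the mass estimated in Lemma \ref{lem:mass}. The series
 \[\sum_{k\geq0}\big(\ell_k+C^{k+1}\lambda_k^{1/b-1}\big)\]
 converges, and its sum tends to $0$ as $\lambda\to\infty$. Testing against Lipschitz functions, we see that $f^k$ converges weakly to a positive measure $\mu_\lambda$, and that $\mu_\lambda\to f^0$ as $\lambda\to\infty$. Each $f^k$ is $m$-critical and has constant mass in time, so the same is true of $\mu_\lambda$. By the last assertion of Lemma \ref{lem:differences}, the sets $V_0$ produced in Lemma \ref{lem:discrete} can be kept in a fixed bounded set. So all the approximating measures have a common compact support.

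 It remains to check that $\mu_\lambda$ lies on an $\alpha$-H\"older graph. Let $(x,v,t)\in\supp\mu_\lambda$ and $k\geq0$. This point is a limit of points of $\supp f^l$ as $l\to\infty$. Since $\Sys_{k+1}$ is finite, we may take a subsequence of them in the supports of descendants of a single $c'\in\Sys_{k+1}$. Let $c$ be the parent of $c'$. The new marks $\omega=(k,i,u)$ of $c'$ have the following properties.
 \begin{enumerate}
  \item They cover all but at most $m+2$ indices of $J_k$. Indeed, the only possible omissions are the indices with $(w_c)_i\neq0$ and the direction of the corrector.
  \item As $i$ increases, the velocity $u$ in the mark changes at most once.
  \item We have $d_\omega(x,t)\leq2h_k$, by Lemma \ref{lem:marks}.
  \item We have $|u-v|\leq C_0\eps_k$, by \eqref{eq:drift}, since $u\in V_c$ and $V_c$ has diameter at most $(m+1)^2\eps_k$.
 \end{enumerate}

 Let $(x',v',t)$ be a second point of $\supp\mu_\lambda$. We claim that
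 \begin{equation}\label{eq:graph}
  \dist(x,x')\leq h_k\quad\Longrightarrow\quad|v-v'|\leq2C_0\eps_k.
 \end{equation}
 Assume $\dist(x,x')\leq h_k$. By the first property, at least four indices of $J_k$ carry a mark for both points. By the second, there are two of these indices at which the marks use the same velocity $u$ for the first point and the same velocity $u'$ for the second. By the third, both indices satisfy the inequality in Lemma \ref{lem:labels}. If $k\geq1$, the claim for $k-1$ and the fourth property give $|u-u'|\leq4C_0\eps_{k-1}$. So Lemma \ref{lem:labels} forces $u=u'$, for $k=0$ as well as for $k\geq1$. The fourth property now proves \eqref{eq:graph} by induction.

 In particular, $x=x'$ implies $v=v'$. If $h_k<\dist(x,x')\leq h_{k-1}$, then \eqref{eq:graph} and \eqref{eq:scale3} give
 \[|v-v'|\leq2C_0\eps_{k-1}\leq Kh_k^\alpha\leq K\dist(x,x')^\alpha,\]
 with $K$ independent of $k$. Distances larger than $h_0$ are covered by the boundedness of the velocities. This proves the density statement.

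 Finally, weak limits of invariant measures with a common compact support are invariant. The last assertion of the theorem therefore follows from Example \ref{ex:basic} below.
\end{proof}

\subsection{Examples}

\begin{example}\label{ex:basic}
 Let $\sigma=\sigma(0,\e_1)$, and let $f^0=(|\sigma|+t\sigma)\,dx\,dt$. This measure is positive on $I$ and satisfies $\X f^0=\sigma$. So it is $m$-critical but not invariant.
\end{example}

\begin{example}\label{ex:eight}
 If the construction starts from the system with one exchange in Example \ref{ex:basic}, all the directions $w_c$ are coordinate vectors. The new marks of a child then omit at most two indices, and blocks $J_k$ of eight indices suffice. Take $b=m+5$ and $q=1$. For every $m$ we obtain an $m$-critical, non-invariant measure on $T\T^8\times I$ that lies on a H\"older graph, with any exponent less than $(m+2)^{-1}(m+5)^{-3}$.
\end{example}

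\begin{rmk}
 The non-invariant measures of Theorem \ref{thm:flexible} do not have closed velocities. Indeed, suppose $C$ is an integrable second derivative in the sense of \cite[\S3.3]{RZ}, so that $\int(\X f+C\cdot f_v)\,d\mu=0$ for all test functions $f$. Taking $f=v\cdot\xi(x,t)$ and using $1$-criticality gives $\int C\cdot\xi\,d\mu=0$ for all $\xi$. On a graph this forces $C=0$, and hence invariance.
\end{rmk}

\appendix

\section{Auxiliary results}

Both lemmas below are classical in nature; the second is the Strang--Fix property of splines \cite{SF}. We include the proofs.

\subsection{Finite differences}

\begin{lem}\label{lem:differences}
 Every finitely supported signed measure on $\Z^n$ that annihilates the polynomials of degree at most $m$ is a finite linear combination of exchanges $\sigma(v,w)$ with $v\in\Z^n$ and $w\in W$. If the measure is supported in $[-R,R]^n$, the exchanges can be chosen with support in $[-R-C,R+C]^n$, where $C=C(m,n)$.
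\end{lem}
\begin{proof}
 The algebraic dual of the space of finitely supported signed measures is the space of all functions on $\Z^n$. So for the first statement it suffices to show that a function $\phi$ annihilated by all these exchanges is a polynomial of degree at most $m$.

 The coordinate directions show that $\phi$ is a polynomial. Let $P$ be its top homogeneous part. Then $(w\cdot\nabla)^{m+1}P=0$ for all $w\in\Sigma$. This expression is a polynomial of degree at most $m+1$ in $w$, so it vanishes for all $w\in\R^n$. Thus $P$ has degree at most $m$.

 For the second statement, subtract multiples of the exchanges $\sigma(v,\e_i)$ to remove the outermost points of the support, one coordinate at a time. This reduces the measure to one supported in $\{0,\dots,m\}^n$, without leaving $[-R-m,R+m]^n$. Then apply the first statement to a fixed basis of the measures on $\{0,\dots,m\}^n$ that annihilate the polynomials of degree at most $m$.
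\end{proof}

\subsection{Splines}

\begin{lem}\label{lem:spline}
 Let $\varphi$ be a bounded $\ell$-periodic function with mean zero. For each $y'$, the function $y\mapsto\varphi(y)B_\ell(y-y')$ is orthogonal to the polynomials of degree at most $m$. Consequently it equals $\partial_y^{m+1}K(y,y')$, where $K$ is supported in $0\leq y-y'\leq(m+1)\ell$, satisfies $K(y+\ell,y'+\ell)=K(y,y')$, and
 \[|\partial_y^jK|\leq C_m\ell^{m-j}\|\varphi\|_\infty,\qquad0\leq j\leq m+1.\]
\end{lem}
\begin{proof}
 The Fourier transform of $B_\ell$ vanishes to order $m+1$ at the nonzero multiples of $2\pi/\ell$. So for $j\leq m$ the $\ell$-periodization of $y^jB_\ell(y)$ is constant, and this proves the orthogonality. Let $K(\cdot,y')$ be the $(m+1)$-fold primitive that vanishes for $y<y'$. By the orthogonality it also vanishes for $y>y'+(m+1)\ell$. The bounds follow from $0\leq B_\ell\leq1/\ell$.
\end{proof}

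\end{document}
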